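# EXACT CONFIDENCE SETS WITH SMALLER VOLUME IN LOCATION FAMILIES: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the best equivariant confidence set for a $p$-variate location parameter can be improved upon. The error density is known, and is arbitrary apart from a weak tail condition which involves no moments. Only two cases occur. Either no essentially different procedure does as well in both coverage probability and expected volume, or some nonrandomized set has exactly the same coverage probability at every parameter value and strictly smaller volume at every observation. The second case occurs if and only if a first-order differential inequality has a nonzero solution. For a spherically symmetric unimodal density $h(\|x-\theta\|)$ with $p\ge2$, the sphere of radius $c$ can be improved upon if and only if $\int_0^{c/2}\{h(c-s)-h(c+s)\}s^{-p/(p-1)}ds<\infty$. Under the tail condition, every locally Lipschitz density admits the improvement when $p\ge3$. The critical dimension is not always three, however. It is four for independent exponential errors, and there is an analytic, strictly unimodal bivariate density for which a usual confidence circle is inadmissible.

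*Key words and phrases:* Stein effect, location family, exact coverage probability, admissibility, differential inequality.

## 1. Introduction

Let $X=\theta+Z$ be observed, where $\theta\in\mathbb R^p$ is unknown and $Z$ has a known Borel density $f$. Given $0<\alpha<1$, choose $k>0$ and a Borel set $K$ such that

$$\{f>k\}\subset K\subset\{f\ge k\},\qquad \int_K f=1-\alpha. \tag{1.1}$$

The usual confidence set is $C^0(X)=X-K$. Its volume $V=|K|$ is the smallest among translation equivariant sets with coverage probability $1-\alpha$. We say that $C(X)$ improves upon $C^0(X)$ if

(I) $P_\theta\{\theta\in C(X)\}\ge1-\alpha$ for all $\theta$,

(II) $|C(x)|\le V$ for all $x$,

and one of these inequalities is strict on a set of positive Lebesgue measure. By an *exact improvement* we mean a nonrandomized set for which

$$P_\theta\{\theta\in C(X)\}=1-\alpha\ \text{ for every }\theta,\qquad |C(x)|<V\ \text{ for every }x. \tag{1.2}$$

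For normal errors, Brown (1966) and Joshi (1967) showed that an improvement exists when $p\ge3$, and Joshi (1969) showed that none exists when $p\le2$. Hwang and Casella (1982) found explicit improvements of unchanged volume. Shinozaki (1989) gave the first exact improvement. He displaced the two ends of each chord of the sphere on a line through the origin, by amounts whose effects on the coverage probability cancel. He also suggested that a gain in coverage ought to be convertible into a gain in volume. Tseng and Brown (1997) constructed other exact sets, and Casella and Hwang (2012) survey the subject.

For other densities, the available conditions are sufficient on one side or the other. Hwang and Chen (1986) proved the dominance of recentered spheres for several spherically symmetric distributions, and Samworth (2005) studied spheres of reduced radius. Conditions for admissibility were given by Joshi (1970) and Cohen and Strawderman (1973) for $p=1$. Joshi (1971) treated a class of circularly symmetric densities with $p=2$. We know of no necessary and sufficient condition, even under spherical symmetry.

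Here we obtain one, assuming only the following.

CONDITION (T). The function $\bar f(z)=\sup_{\|u\|<1}f(z+u)$ is integrable outside some bounded set.

This holds if, outside a bounded set, $f$ lies below an integrable nonincreasing function of $\|z\|$. It therefore covers all spherically symmetric unimodal densities, all log-concave densities and all densities with bounded support. **Condition (T) is assumed throughout.**

Our main result, Theorem 4.1, says that if $C^0(X)$ can be improved upon at all, even with randomization and only in expected volume, then it has an exact improvement. This happens if and only if

$$\operatorname{div}g+\Psi(g)\le0 \tag{1.3}$$

has a nonzero solution $g:\mathbb R^p\to\mathbb R^p$. Here $\Psi(g)$, defined in Section 2, is the least coverage probability lost in moving the centroid of the usual set by $g/V$ at constant volume. The criterion shows that the critical dimension is governed by the behavior of $f$ where it is close to the level $k$.

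In Section 2 we introduce the quantities in the criterion. In Section 3 we construct the exact improvement, and in Section 4 we prove the converse. Section 5 derives integral tests. Section 6 applies them to particular families and finds the order of the volume that can be saved when $\Psi$ behaves like a power. The lemmas are proved in the Appendix.

## 2. Exchanges, their displacement and loss of coverage

Let $D_s$ be the open ball of radius $s$ about the origin, and put $D=D_1$. The signs $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constant factors. We fix $R>3$ such that

$$\int_{\|z\|>R-2}\bar f(z)\,dz<k|D|/8. \tag{2.1}$$

Since $f(z)|D|\le\int_{z+D}\bar f$, we have $f<k/8$ outside $D_{R-1}$. In particular $K\subset D_{R-1}$. All results hold for each such $R$.

A possibly randomized *procedure* is a Borel function $a_x(z)\in[0,1]$, the probability of including the point $x-z$ when $x$ is observed. Its volume and coverage probability are

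$$v_a(x)=\int a_x(z)\,dz,\qquad P_a(\theta)=\int a_{\theta+z}(z)f(z)\,dz. \tag{2.2}$$

The usual set corresponds to $a_x=1_K$.

An *exchange* is a function $\psi$, vanishing outside $D_R$, with $0\le1_K+\psi\le1$ and $\int\psi=0$. It removes some volume from $K$ and adds the same volume outside $K$. Its *displacement* and *loss* are

$$m(\psi)=-\int z\psi(z)\,dz,\qquad \ell(\psi)=-\int f\psi=\int|f-k|\,|\psi|\in[0,1].$$

We say that $K$ is *unique* if every exchange with zero loss vanishes a.e. Equivalently, $\{f=k\}$ does not meet both $K$ and its complement in sets of positive measure. Put

$$G(\varepsilon)=\{m(\psi):\ell(\psi)\le\varepsilon\},\qquad \Psi(g)=\min\{\ell(\psi):m(\psi)=g\}, \tag{2.3}$$

with $\Psi=\infty$ outside $G(1)$.

The exchanges form a convex weak\* compact subset of $L^\infty(D_R)$ containing $0$, on which $m$ and $\ell$ are continuous. Hence $\Psi$ is convex, and the sets $G(\varepsilon)$ are compact and convex. As $\varepsilon\downarrow0$ they decrease to $G(0)$, while the sets $G(\varepsilon)/\varepsilon$ increase. For a unit vector $\xi$, moving volume from $K$ to $\{z\in D_R:\xi\cdot z<1-R\}$ gives $\xi\cdot m(\psi)>0$. Thus $0$ is interior to $G(1)$, and for some $s_0>0$,

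$$G(\varepsilon)/\varepsilon\supset G(1)\supset \overline D_{s_0},\qquad 0<\varepsilon\le1. \tag{2.4}$$

As in Shinozaki (1989), it is useful to pair the points removed with the points added. A *plan* is a function $\nu(z,w)\ge0$ on $K\times(D_R\setminus K)$ whose two marginal densities are at most $1$. The second marginal minus the first is an exchange, for which

$$m=\iint(z-w)\,\nu,\qquad \ell=\iint\{f(z)-f(w)\}\,\nu. \tag{2.5}$$

Every exchange arises in this way from the plan $\psi^-(z)\psi^+(w)/\int\psi^+$, read as zero if the denominator vanishes. The restriction of a plan to any Borel set is again a plan, with no greater loss.

For $\xi\in\mathbb R^p$ and $t\ge0$, define

$$H(\xi,t)=\max_\psi\{\xi\cdot m(\psi)-t\ell(\psi)\}=\max_{g\in G(1)}\{\xi\cdot g-t\Psi(g)\}.$$

This function is nonnegative, Lipschitz, convex and positively homogeneous. Let $\Pi$ be the class of nonnegative Lipschitz functions with compact support. For $\lambda,s>0$, put

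$$\mathcal E_\lambda(\pi)=\int H(\nabla\pi,\lambda\pi)\,dx,\qquad \kappa(s,\lambda)=\inf\{\mathcal E_\lambda(\pi):\pi\in\Pi,\ \pi\ge1\text{ on }D_s\}.$$

LEMMA 2.1. *The numbers $\kappa(s,\lambda)$ are either all zero or all positive. In the latter case, for each $\lambda$ we have $\mathcal E_\lambda(\pi)\gtrsim\int_D\pi$ on $\Pi$.*

We say accordingly that *the capacity is zero* or *positive*.

LEMMA 2.2. *If $K$ is not unique, the capacity is positive.*

Nonuniqueness plays a similar role in point estimation (Farrell (1964)).

LEMMA 2.3. *Let $\mu\ge0$ be a bounded Borel function such that $\mathcal E_\lambda(\pi)\ge\int\mu\pi$ on $\Pi$. Then there are exchanges $\psi_y(z)$, jointly Borel in $(y,z)$, such that*

$$\int\{m(\psi_y)\cdot\nabla\pi(y)-\lambda\ell(\psi_y)\pi(y)\}\,dy\ge\int\mu\pi\qquad\text{for all }\pi\in\Pi. \tag{2.6}$$

## 3. Construction of an exact improvement

Suppose that the exchange $\psi_x$ is used at the observation $x$. A formal expansion of (2.2) suggests that the coverage probability changes by $-k\operatorname{div}m(\psi_x)-\ell(\psi_x)$. This is a heuristic of the kind developed by Brown (1979). Without regularity assumptions, however, its remainder need not be small in comparison with these terms. We avoid the remainder by smoothing each pair $(z,w)$ with its own kernel, chosen so that a finite difference becomes exactly a derivative.

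Put $\omega(u)=(1+\|u\|)^{-p-1}$.

LEMMA 3.1. *There are a smooth probability density $\rho$ and functions $\rho_{z,w}(u)$, smooth in $u$ and jointly continuous, such that uniformly in $z,w,v\in D_R$ and $u\in\mathbb R^p$:*

(i) $\rho\asymp\omega$ *and* $\|\nabla\rho\|+\|\nabla\rho_{z,w}\|\lesssim\omega$;

(ii) $0\le\rho_{z,w}(u+v)\le2\rho(u)$;

(iii) $\rho_{z,w}(u+w)-\rho_{z,w}(u+z)=(w-z)\cdot\nabla\rho(u)$.

Call a procedure *regular* if it vanishes for $z\notin D_R$ and is Lipschitz in $x$, uniformly in $z$. Lemma 3.1 leads to the following bound.

LEMMA 3.2. *If (2.6) holds with $\lambda=2/k$, there is a regular procedure $a$ with*

$$v_a(x)=V,\qquad P_a(\theta)\ge1-\alpha+\tfrac k2(\rho*\mu)(\theta)\qquad\text{for all }x,\theta.$$

Next we remove the randomization, in the spirit of Dvoretzky, Wald and Wolfowitz (1951).

LEMMA 3.3. *If $a$ is regular and $e$ is a positive continuous function, there is a nonrandomized procedure $a^*$, vanishing for $z\notin D_R$, such that $v_{a^*}\le v_a+e$ and $P_{a^*}\ge P_a-e$ everywhere.*

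Now suppose that $\mu$ is not zero a.e., and take $a$ from Lemma 3.2. The function $b=(k/2)\rho*\mu$ is positive, bounded and Lipschitz. Also $b(\theta+z)\le Mb(\theta)$ for $z\in D_R$, with a constant $M$. Choose $\eta>0$ so that $\eta b\le1$ and $\eta M\le1/2$. The regular procedure $\{1-\eta b(x)\}a_x$ has volume $V\{1-\eta b(x)\}$ and coverage probability at least $1-\alpha+b(\theta)/2$. Applying Lemma 3.3 to it with $e=\min(1,\eta V)b/2$, we get

$$v_{a^*}\le V-\eta Vb/2,\qquad P_{a^*}\ge1-\alpha.$$

The integral $\int_{D_s}a^*_{\theta+z}(z)f(z)\,dz$ is Borel in $\theta$, and continuous and nondecreasing in $s$. So the least $s=s(\theta)\le R$ at which it equals $1-\alpha$ is a Borel function of $\theta$. The set

$$C(x)=\{\theta: a^*_x(x-\theta)=1,\ \|x-\theta\|<s(\theta)\}$$

has coverage probability exactly $1-\alpha$ and volume at most $v_{a^*}(x)$. With Lemmas 2.1 and 2.3, this proves our first theorem.

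THEOREM 3.1. *Let $\mu\ge0$ be bounded, Borel and not zero a.e., and suppose that $\mathcal E_{2/k}(\pi)\ge\int\mu\pi$ on $\Pi$. Then there is an exact improvement with*

$$V-|C(x)|\gtrsim(\omega*\mu)(x)\qquad\text{for all }x.$$

*In particular, an exact improvement exists if the capacity is positive.*

## 4. A necessary and sufficient condition for improvement

For the converse we use the method of Blyth (1951). The prior is smoothed by a kernel adapted to the tails of $f$, so that no moments are needed. For a procedure $a$, put

$$L_a(x)=1-\alpha-\int a_xf=k\{V-v_a(x)\}+\int|f-k|\,|a_x-1_K|, \tag{4.1}$$

whenever $v_a(x)<\infty$.

LEMMA 4.1. *There is a positive probability density $\sigma$ with the following property. If $v_a\le V$ and $P_a\ge1-\alpha$ everywhere, then*

$$\int L_a(x)(\sigma*\pi)(x)\,dx\le8k\,\mathcal E_{1/(8k)}(\pi)\qquad\text{for all }\pi\in\Pi. \tag{4.2}$$

By a *solution* of (1.3) we mean a Borel function $g:\mathbb R^p\to G(1)$ such that

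$$\int\{g\cdot\nabla\pi-\Psi(g)\pi\}\,dx\ge0\qquad\text{for all }\pi\in\Pi.$$

THEOREM 4.1. *Under Condition (T), the following are equivalent.*

(a) *Some possibly randomized procedure, not equal to the usual one a.e., has coverage probability at least $1-\alpha$ and expected volume at most $V$ for every $\theta$.*

(b) *$C^0(X)$ can be improved upon in the sense of* (I) *and* (II).

(c) *$C^0(X)$ has an exact improvement.*

(d) *The inequality $\operatorname{div}g+\Psi(g)\le0$ has a solution which is not zero a.e.*

(e) *The capacity is positive.*

PROOF. Theorem 3.1 gives (e)$\Rightarrow$(c), and (c)$\Rightarrow$(b)$\Rightarrow$(a) is immediate.

To prove (a)$\Rightarrow$(e), suppose that the capacity is zero and that $a$ satisfies the two inequalities in (a). Define

$$\tilde a_x(z)=\int a_{x+u}(z)f(u)\,du.$$

Then $v_{\tilde a}(x)$ is the expected volume of $a$ at the parameter value $x$, so $v_{\tilde a}\le V$. Also $P_{\tilde a}(\theta)=\int P_a(\theta+u)f(u)\,du\ge1-\alpha$. Taking the infimum in (4.2) over $\pi\ge1_D$ gives $\int L_{\tilde a}\,(\sigma*1_D)=0$. Hence $L_{\tilde a}=0$ a.e.

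By (4.1), for almost every $x$ the function $\tilde a_x-1_K$ has integral zero and vanishes a.e. outside $\{f=k\}\subset D_R$. It is thus an exchange with zero loss, and it vanishes by Lemma 2.2. For fixed $z$, the difference $a_x(z)-1_K(z)$ does not change sign as $x$ varies. Consequently

$$\iint|a_x(z)-1_K(z)|\,dx\,dz=\iint|\tilde a_x(z)-1_K(z)|\,dx\,dz=0,$$

and (a) fails.

If (e) holds, apply Lemmas 2.1 and 2.3 with $\lambda=1$ and with $\mu$ a small positive multiple of $1_D$. Since $\Psi(m(\psi))\le\ell(\psi)$, the function $g(y)=m(\psi_y)$ is a nonzero solution of (1.3).

Conversely, any solution satisfies

$$\mathcal E_{1/2}(\pi)\ge\int\{g\cdot\nabla\pi-\tfrac12\Psi(g)\pi\}\ge\tfrac12\int\Psi(g)\pi.$$

This gives (e) unless $\Psi(g)=0$ a.e. In that case a nonzero $g$ shows that $K$ is not unique, and Lemma 2.2 gives (e). ∎

When these statements fail, we call $C^0(X)$ *strongly admissible*, following Joshi (1969).

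## 5. Integral tests

The capacity can be bounded on both sides in terms of the convex sets $G(\varepsilon)$.

LEMMA 5.1. *The capacity is positive if $p\ge2$ and*

$$\int_0^1|G(\varepsilon)|^{-1/(p-1)}\,d\varepsilon<\infty. \tag{5.1}$$

The proof uses Maz'ya's truncation method (see Maz'ya (2011)). Condition (5.1) is the counterpart of the integrability condition in the anisotropic Sobolev inequality of Cianchi (2000).

LEMMA 5.2. *Let $\varepsilon_1,\ldots,\varepsilon_n\in(0,1]$, and let $d_1,\ldots,d_n>0$ have sum $1$. Put $B_j=G(\varepsilon_j)/\varepsilon_j$ and $W_j=d_1B_1+\cdots+d_jB_j$. Then*

$$\kappa(s_0,1)\le 3(p+1)^{p+1}\sum_{j=1}^n\varepsilon_j|W_j|. \tag{5.2}$$

Let $r(\varepsilon)=\max\{\|g\|:g\in G(\varepsilon)\}$.

THEOREM 5.1. (i) *If $K$ is not unique, or if $p\ge2$ and (5.1) holds, then $C^0(X)$ has an exact improvement.*

(ii) *If $K$ is unique and $\liminf_{\varepsilon\to0}|G(\varepsilon)|/\varepsilon^{p-1}<\infty$, then $C^0(X)$ is strongly admissible.*

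(iii) *If $p\ge2$ and $\int_0^1r(\varepsilon)^{-p/(p-1)}d\varepsilon=\infty$, then $C^0(X)$ is strongly admissible.*

PROOF. Part (i) follows from Lemmas 2.2 and 5.1. For the other parts it suffices to make the sum in (5.2) arbitrarily small.

(ii) There are arbitrarily small $\varepsilon$ with $\varepsilon|G(\varepsilon)/\varepsilon|\le M$, for some constant $M$. Take $d_j=1/n$, and choose $\varepsilon_1>\cdots>\varepsilon_n$ successively among these values. With $W_0=\{0\}$, Minkowski's expansion gives

$$\varepsilon_j|W_j|=\varepsilon_j\sum_{i=0}^p\binom pi n^{-i}\,\mathsf V_i(B_j,W_{j-1}).$$

Here $\mathsf V_i(B,W)$ is the mixed volume of $i$ copies of $B$ and $p-i$ copies of $W$. It is monotone in both sets and homogeneous of degree $i$ in $B$, and $\mathsf V_i(B,B)=|B|$ (Schneider (2014), Section 5.1).

Since $W_{j-1}\subset B_j$, the terms with $i\ge2$ total at most $2^pM/n^2$. The other two total at most

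$$\varepsilon_j|W_{j-1}|+p\,r(\varepsilon_j)\mathsf V_1(\overline D,W_{j-1}).$$

Uniqueness implies $r(\varepsilon)\to0$, so this is below $1/n^2$ if $\varepsilon_j$ is small enough. The sum in (5.2) is then at most $(1+2^pM)/n$.

(iii) Take $\varepsilon_j=2^{-j}$ and $b_j=r(\varepsilon_j)/\varepsilon_j$. By Young's convolution inequality for sequences,

$$\sum_j\varepsilon_j|W_j|\le|D|\sum_j\Big(\sum_{i\le j}2^{-(j-i)/p}\varepsilon_i^{1/p}d_ib_i\Big)^p\lesssim\sum_i\varepsilon_id_i^pb_i^p.$$

Put $\gamma_i=\varepsilon_ir(\varepsilon_i)^{-p/(p-1)}$, $\Gamma_n=\sum_{i\le n}\gamma_i$ and $d_i=\gamma_i/\Gamma_n$. The last sum equals $\Gamma_n^{1-p}$, and the hypothesis gives $\Gamma_n\to\infty$. ∎

Thus for $p=1$ an improvement exists if and only if $K$ is not unique. If $K$ is unique and $|G(\varepsilon)|\asymp\varepsilon^\tau$, an improvement exists if and only if $\tau<p-1$.

## 6. Particular families and the amount of improvement

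Under spherical symmetry the two integral tests coincide.

THEOREM 6.1. *Let $p\ge2$ and $f(z)=h(\|z\|)$, where $h$ is nonincreasing. Let $C^0(X)$ be the ball of radius $c$ about $X$, with coverage probability in $(0,1)$. Put $\Delta(s)=h(c-s)-h(c+s)$. Then $C^0(X)$ has an exact improvement if*

$$\int_0^{c/2}\frac{\Delta(s)}{s^{p/(p-1)}}\,ds<\infty, \tag{6.1}$$

*and it is strongly admissible otherwise.*

PROOF. Condition (T) holds, and (1.1) holds with $k=h(c)$. Each $G(\varepsilon)$ is a ball, and $\Psi(g)$ is a nondecreasing function $\Psi_0(\|g\|)$. Put $p'=p/(p-1)$. Since $r(\varepsilon)<t$ if and only if $\varepsilon<\Psi_0(t)$,

$$\int_0^1r(\varepsilon)^{-p'}d\varepsilon=p'\int_0^\infty\min\{\Psi_0(t),1\}\,t^{-p'-1}dt. \tag{6.2}$$

By Theorem 5.1, we have to show that (6.2) is finite if and only if (6.1) holds. This follows once we find positive constants $c_1,c_2$ such that, for small $s$,

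$$\Psi_0(c_1s)\lesssim s\Delta(s)\lesssim\Psi_0(c_2s). \tag{6.3}$$

For the first inequality, remove the half shell $\{c-s<\|z\|<c,\ z_1>0\}$. Add the half shell $\{c<\|z\|<c+s,\ z_1<0\}$, with the constant weight at most $1$ that preserves volume. This exchange has $\|m\|\gtrsim s$ and $\ell\lesssim s\Delta(s)$.

For the second, an exchange with $\|m\|=c_2s$ has $\int\psi^+=\int\psi^-\ge c_2s/(2R)$. If $c_2$ is large, this is at least twice the volume of $\{c-s\le\|z\|\le c+s\}$. Then at least half of $\psi^-$ lies where $f\ge h(c-s)$, and at least half of $\psi^+$ lies where $f\le h(c+s)$. Hence $\ell=\int|f-k||\psi|\gtrsim s\Delta(s)$. ∎

For example, let $p=2$ and

$$f(z)\propto\{1+(t-2)^2\}e^{-t},\qquad t=\|z\|^2/2.$$

The derivative of the right-hand side in $t$ is $-(t-3)^2e^{-t}$. So $f$ is analytic and strictly decreasing in $\|z\|$, and it has all moments. The circle of radius $\sqrt6$ has coverage probability $1-2e^{-3}\approx0.90$ and $\Delta(s)\asymp s^3$. It therefore has an exact improvement. The circle of any other radius has $\Delta(s)\asymp s$ and is strongly admissible.

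We now drop symmetry. Call $z$ a *boundary point* if each of its neighborhoods meets both $K$ and its complement in sets of positive measure.

LEMMA 6.1. *Suppose that there are $d+1$ affinely independent boundary points, near each of which $f$ is Hölder continuous with exponent $\beta\in(0,1]$. Then $|G(\varepsilon)|\gtrsim\varepsilon^{\,p-d\beta/(1+\beta)}$ for $0<\varepsilon\le1$.*

On a connected open set free of boundary points, $1_K$ is constant a.e. The boundary points therefore cannot all lie in a hyperplane, because $K$ is bounded and has positive volume. Lemma 6.1 and Theorem 5.1(i) now give the next result.

THEOREM 6.2. *If the hypothesis of Lemma 6.1 holds with $d>1+1/\beta$, there is an exact improvement. In particular, under Condition (T), one exists for every locally $\beta$-Hölder density when $p>1+1/\beta$, and for every locally Lipschitz density when $p\ge3$.*

Theorem 6.1 with $\Delta(s)\asymp s^\beta$ shows that the bound $1+1/\beta$ is sharp.

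THEOREM 6.3. *Let $f$ be log-concave with $k<\sup f$.*

(i) *If $p\le2$, then $C^0(X)$ is strongly admissible.*

(ii) *If $p\ge4$, or if $p=3$ and $f$ is everywhere positive, then $C^0(X)$ has an exact improvement.*

(iii) *If $p=3$ and the coordinates of $Z$ are independent standard exponential variables, then $C^0(X)$ is strongly admissible for every $\alpha$.*

PROOF. By the Brunn–Minkowski inequality, $|\{f\ge e^t\}|^{1/p}$ is concave, hence locally Lipschitz, for $t<\log\sup f$. So $|\{|f-k|\le t\}|\lesssim t$ for small $t$, and $K$ is unique. Every exchange satisfies $\int|\psi|\lesssim t+\ell(\psi)/t$. Taking $t=\sqrt\varepsilon$ gives

$$r(\varepsilon)\lesssim\sqrt\varepsilon. \tag{6.4}$$

Thus $|G(\varepsilon)|\lesssim\varepsilon^{p/2}$, and (i) follows from Theorem 5.1(ii).

For (ii), $f$ is locally Lipschitz on the interior $U$ of its support. The function $1_K$ is not constant a.e. on $U$, since $0<\alpha<1$. Removing an affine subspace of dimension $p-2$ leaves $U$ connected. So the boundary points in $U$ span an affine space of dimension at least $p-1$. Both assertions now follow from Theorem 6.2.

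In (iii), $K=\{z\ge0:\sum z_i\le c\}$ and $k=e^{-c}$ for some $c>0$. Throughout $D_R$ we have $|f(z)-k|\gtrsim|\sum z_i-c|$; outside the positive orthant the left side equals $k$. Therefore

$$|m_1(\psi)+m_2(\psi)+m_3(\psi)|=\Big|\int\Big(\sum z_i-c\Big)\psi(z)\,dz\Big|\lesssim\ell(\psi).$$

So $G(\varepsilon)$ lies in a slab of width $O(\varepsilon)$. With (6.4) this gives $|G(\varepsilon)|\lesssim\varepsilon^2$, and Theorem 5.1(ii) applies. ∎

In the model of (iii), the best equivariant point estimator is inadmissible under squared error (James and Stein (1961), Brown (1966)). Hence the Stein effect can be present for point estimation and absent for set estimation in the same model. Table 1 collects some cases.

Table 1. Dimensions in which an exact improvement exists. In all other dimensions $C^0(X)$ is strongly admissible.

| Error density | Dimensions |
|---|---|
| Uniform on a bounded set | all $p$ |
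| Spherical unimodal, $\Delta(s)\asymp s^\beta$ with $\beta>0$ | $p>1+1/\beta$ |
| Normal, multivariate $t$ or Cauchy | $p\ge3$ |
| Independent logistic or double exponential | $p\ge3$ |
| Independent exponential | $p\ge4$ |
| Spherical unimodal, with a jump at radius $c$ | none |

The same arguments determine the order of the saving in volume.

THEOREM 6.4. *Suppose that $\Psi(g)\asymp\|g\|^{1+\beta}$ near $0$, where $\beta>0$, and that $\gamma=1+1/\beta<p$. Then there is an exact improvement with*

$$V-|C(x)|\gtrsim(1+\|x\|)^{-\gamma}\qquad\text{for all }x.$$

*Conversely, for every procedure satisfying* (I) *and* (II)*, the average of $V-v_a$ over $D_s$ is $O(s^{-\gamma})$ as $s\to\infty$.*

PROOF. Let $q(x)=(1+\|x\|^2)^{-\gamma/2}$ and $g(x)=-\eta q(x)x$. Then $-\operatorname{div}g\ge\eta(p-\gamma)q$. Since $(\gamma-1)(1+\beta)=\gamma$, we also have $\Psi(g)\lesssim\eta^{1+\beta}q$ for small $\eta$. Fixing $\eta$ small enough, we obtain

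$$\mathcal E_{2/k}(\pi)\ge\int\{-\operatorname{div}g-(2/k)\Psi(g)\}\pi\gtrsim\int q\pi.$$

As $\omega*q\gtrsim q$, Theorem 3.1 gives the first assertion.

The lower bound for $\Psi$ extends to the bounded set $G(1)$ by convexity. Hence $H(\xi,t)\lesssim\|\xi\|^\gamma t^{1-\gamma}$ for $t>0$. For $s\ge2$, take $\pi(x)=\{(2-\|x\|/s)^+\}^\gamma$. Then $\mathcal E_{1/(8k)}(\pi)\lesssim s^{p-\gamma}$, and $\sigma*\pi\gtrsim1$ on $D_s$. The second assertion follows from (4.1) and (4.2). ∎

By (6.3), the assumption on $\Psi$ holds in Theorem 6.1 when $\Delta(s)\asymp s^\beta$. For normal errors the order is $\|x\|^{-2}$.

Two limitations should be noted. The sets of Section 3 need not be convex or connected, and we have not optimized the constant in their saving. Also, the tests of Theorem 5.1 may leave a borderline asymmetric density undecided. For such a density one must use Theorem 4.1 itself.

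## Appendix

PROOF OF LEMMA 2.1. For $\pi\in\Pi$, the function $\pi*1_{D_{s+t}}$ belongs to $\Pi$ and is at least $\int_{D_t}\pi$ on $D_s$. Jensen's inequality and the homogeneity of $H$ give

$$\kappa(s,\lambda)\int_{D_t}\pi\le\mathcal E_\lambda(\pi*1_{D_{s+t}})\le|D_{s+t}|\,\mathcal E_\lambda(\pi).$$

This proves the last assertion, and shows that positivity does not depend on the radius. The substitution $\pi(x)\mapsto\pi(\lambda x)$ gives $\kappa(s/\lambda,\lambda)=\lambda^{1-p}\kappa(s,1)$. So positivity does not depend on $\lambda$ either. ∎

PROOF OF LEMMA 2.2. Take a nonzero plan with zero loss. Its restriction to $\{z_1>w_1\}$ or to $\{z_1<w_1\}$ has zero loss and a displacement $g_0\ne0$. Thus $H(\xi,t)\ge(g_0\cdot\xi)^+$. If $\pi\in\Pi$ is at least $1$ on $D$, the integral of $(g_0\cdot\nabla\pi)^+$ is at least $\|g_0\|$ along almost every line parallel to $g_0$ that meets $D$. Hence $\kappa(1,1)>0$. ∎

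PROOF OF LEMMA 2.3. The measurable families $(\psi_y)$ of exchanges form a convex weak\* compact subset $\mathcal F$ of $L^\infty(\mathbb R^p\times D_R)$. The difference between the two sides of (2.6) is

$$F(\psi,\pi)=\iint\psi_y(z)\{\lambda f(z)\pi(y)-z\cdot\nabla\pi(y)\}\,dz\,dy-\int\mu\pi.$$

It is affine in each argument and weak\* continuous in $\psi$.

Choose finitely many exchanges whose pairs $(m,\ell)$ form a $\delta$-net of all such pairs. At each $y$, use the first of them that maximizes $m\cdot\nabla\pi(y)-\lambda\ell\pi(y)$. Letting $\delta\to0$ shows that

$$\max_{\mathcal F}F(\cdot,\pi)=\mathcal E_\lambda(\pi)-\int\mu\pi\ge0.$$

The minimax theorem of Fan (1953) applies to a function affine on each of two convex sets, when the first set is compact and the function is continuous on it. It gives $\max_{\mathcal F}\inf_\Pi F=\inf_\Pi\max_{\mathcal F}F\ge0$. Take a Borel version of a maximizer, modified on a null set so that every $\psi_y$ is an exchange. ∎

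PROOF OF LEMMA 3.1. We use the inequality

$$\omega(u+v)\le\omega(u)(1+\|v\|)^{p+1}. \tag{A.1}$$

Let $\mathcal B$ be the Banach space of real continuous functions $q$ with finite norm $\sup|q|/\omega$ whose Fourier transforms vanish outside $D$. If $\chi$ is a real Schwartz function with $\hat\chi=1$ on $D$, then $q=q*\chi$ and $\partial_iq=q*\partial_i\chi$. By (A.1), each $\partial_i$ is a bounded operator on $\mathcal B$. Hence the translations $T_vq=q(\cdot+v)$ satisfy $\|T_v-I\|\lesssim\|v\|$ for $\|v\|\le1$.

Choose $\varphi\ne0$ with $\hat\varphi\in C_c^\infty(D_{1/2})$, and put $q_0=\omega*|\varphi|^2$. Then $q_0\in\mathcal B$, and $q_0\asymp\omega$ by (A.1). For $z,w\in D_\delta$, the operator

$$M_{z,w}=\int_0^1T_{z+t(w-z)}\,dt$$

is within $O(\delta)$ of the identity. For small $\delta$ it is invertible, with an inverse that is continuous in $(z,w)$. Put $q_{z,w}=M_{z,w}^{-1}q_0$.

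For $v\in D_\delta$, the norm of $T_vq_{z,w}-q_0$ is $O(\delta)$. We can therefore fix $\delta$ so that $0\le T_vq_{z,w}\le2q_0$. Moreover,

$$T_wq_{z,w}-T_zq_{z,w}=(w-z)\cdot\nabla M_{z,w}q_{z,w}=(w-z)\cdot\nabla q_0.$$

With $s=\delta/R$ and a normalizing constant $A$, the functions $\rho(u)=Aq_0(su)$ and $\rho_{z,w}(u)=Aq_{sz,sw}(su)$ satisfy (i)–(iii). ∎

PROOF OF LEMMA 3.2. Let $\nu_y$ be the plan of $\psi_y$ given after (2.5), and put

$$N_x(z,w)=\frac12\int\rho_{z,w}(x-y)\nu_y(z,w)\,dy.$$

By Lemma 3.1(ii), $0\le N_x\le\int\rho(x-y)\nu_y\,dy$, so $N_x$ is a plan. Let $a_x$ be $1_K$ plus its exchange. Then $v_a=V$. Since the marginals of $\nu_y$ are at most $1$, Lemma 3.1(i) gives

$$|a_x(z)-a_{x'}(z)|\le\int\sup_{z',w}|\rho_{z',w}(x-y)-\rho_{z',w}(x'-y)|\,dy\lesssim\|x-x'\|.$$

Thus $a$ is regular.

Writing $u=\theta-y$, we have from (2.2) the absolutely convergent representation

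$$P_a(\theta)-(1-\alpha)=\frac12\iiint\{f(w)\rho_{z,w}(u+w)-f(z)\rho_{z,w}(u+z)\}\,\nu_y(z,w)\,dz\,dw\,dy.$$

The expression in braces equals

$$k\{\rho_{z,w}(u+w)-\rho_{z,w}(u+z)\}-\{k-f(w)\}\rho_{z,w}(u+w)-\{f(z)-k\}\rho_{z,w}(u+z).$$

Since $f(w)\le k\le f(z)$, parts (ii) and (iii) of Lemma 3.1 show that this is at least

$$k(w-z)\cdot\nabla\rho(u)-2\{f(z)-f(w)\}\rho(u).$$

Put $\pi(y)=\rho(\theta-y)$. By (2.5),

$$P_a(\theta)-(1-\alpha)\ge\frac k2\int\Big\{m(\psi_y)\cdot\nabla\pi(y)-\frac2k\ell(\psi_y)\pi(y)\Big\}\,dy.$$

The functions $\pi$ and $\nabla\pi$ are integrable, and $m$, $\ell$ and $\mu$ are bounded. So (2.6) extends to this $\pi$ by multiplying by cutoff functions and passing to the limit. The result follows. ∎

PROOF OF LEMMA 3.3. Tile $\mathbb R^p$ by half-open unit cubes, and subdivide each into finitely many cubes. Enumerate the small cubes as $Q_1,Q_2,\ldots$ and choose $x_i\in Q_i$. The function $e$ has a positive lower bound on the $R$-neighborhood of each unit cube. By regularity, the subdivisions can therefore be made so fine that replacing $a_x$ by $a_{x_i}$ on $Q_i$ changes $v_a$ and $P_a$ by at most $e/2$ everywhere.

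Let $A_{i,n}$ be the set of $z$ for which the fractional part of $nz_1$ is less than $a_{x_i}(z)$. As $n\to\infty$, its indicator tends to $a_{x_i}$ weak\* in $L^\infty(D_R)$. For simple functions this is the averaging property of periodic functions. The general case follows by uniform approximation from above and below.

The functions $z\mapsto1_{Q_i}(\theta+z)f(z)$ depend continuously on $\theta$ in $L^1(D_R)$, and vanish for $\theta$ outside a bounded set. So they form a compact family, on which the convergence is uniform. We may thus choose $n=n(i)$ such that, for every $\theta$,

$$\Big|\int\{1_{A_{i,n}}(z)-a_{x_i}(z)\}1_{Q_i}(\theta+z)f(z)\,dz\Big|\le2^{-i-1}e(\theta),$$

and such that $|A_{i,n}|\le v_a(x_i)+\frac12\inf_{Q_i}e$. Put $a^*_x=1_{A_{i,n(i)}}$ for $x\in Q_i$, and sum the coverage errors over $i$. ∎

PROOF OF LEMMA 4.1. Let

$$\sigma_0(u)=2^{-\|u\|/R},\qquad \tau(z)=\frac8{k|D|}\bar f(z)1_{\{\|z\|>R-2\}}.$$

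By (2.1), $\int\tau<1$. Let $\sigma$ be the probability density proportional to $\sigma_0+\tau*\sigma_0+\tau*\tau*\sigma_0+\cdots$. It inherits from $\sigma_0$ the property

$$\tfrac12\sigma(u)\le\sigma(u-z)\le2\sigma(u),\qquad z\in D_R. \tag{A.2}$$

Also $\sigma\ge\tau*\sigma$. Restricting this convolution to $w+D$ and using (A.2), we get

$$f(w)\sigma(u-w)\le\tfrac k4\sigma(u),\qquad w\notin D_R. \tag{A.3}$$

Both inequalities hold also for $q=\sigma*\pi$. By Fubini's theorem,

$$0\le\int q(\theta)\{P_a(\theta)-(1-\alpha)\}\,d\theta=\int I(x)\,dx, \tag{A.4}$$

where $I(x)=\int\{a_x(z)-1_K(z)\}f(z)q(x-z)\,dz$.

Fix $x$ and put $\phi=a_x-1_K$. Since $\int\phi^+\le\int\phi^-$, there is $t\in[0,1]$ for which $\psi=\phi^+1_{D_R}-t\phi^-$ is an exchange. Put $\zeta=\phi-\psi$. Then $\zeta^+$ vanishes on $D_R$, $\zeta^-$ vanishes outside $K$, and $k\int\zeta^+\le k\int\zeta^-\le\int f\zeta^-$. From (A.2) and (A.3),

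$$\int\zeta(z)f(z)q(x-z)\,dz\le q(x)\Big\{\frac k4\int\zeta^+-\frac12\int f\zeta^-\Big\}\le\frac14q(x)\int f\zeta. \tag{A.5}$$

Let $\nu$ be the plan of $\psi$. Writing $f=k+(f-k)$ and using (A.2), we have

$$\int\psi(z)f(z)q(x-z)\,dz\le k\iint\{q(x-w)-q(x-z)\}\,\nu-\frac12q(x)\ell(\psi). \tag{A.6}$$

The segment from $z$ to $w$ lies in $D_R$. Integrating along it and using (A.2) again gives

$$q(x-w)-q(x-z)\le2\int\sigma(x-y)\{(z-w)\cdot\nabla\pi(y)\}^+dy.$$

By restricting $\nu$ to $\{(z-w)\cdot\xi>0\}$, we see that for every $\xi$ and every $s\ge0$,

$$\iint\{(z-w)\cdot\xi\}^+\nu\le H(\xi,s)+s\ell(\psi).$$

Take $\xi=\nabla\pi(y)$ and $s=\pi(y)/(8k)$, and write $J=H(\nabla\pi,\pi/(8k))$. The right side of (A.6) is then at most $2k(\sigma*J)(x)-q(x)\ell(\psi)/4$.

Since $L_a(x)=\ell(\psi)-\int f\zeta$, adding (A.5) yields

$$I(x)\le2k(\sigma*J)(x)-\tfrac14q(x)L_a(x).$$

Integration over $x$ and (A.4) give (4.2). ∎

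PROOF OF LEMMA 5.1. For a convex body $G$ and $u\in\Pi$,

$$\int\max_{g\in G}g\cdot\nabla u\,dx\ge A_p|G|^{1/p}\|u\|_{L^{p/(p-1)}}, \tag{A.7}$$

where $A_p>0$ depends only on $p$. Indeed, by John's theorem $G$ contains an ellipsoid of volume at least $p^{-p}|G|$. Its center contributes nothing because $\int\nabla u=0$. A linear change of variables then reduces (A.7) to the Sobolev inequality $\|\nabla u\|_{L^1}\gtrsim\|u\|_{L^{p/(p-1)}}$.

By Lemma 2.2 we may assume that $K$ is unique, so that $|G(\varepsilon)|\to0$. For $j\ge0$, put

$$G_j=G(2^{-j}),\qquad U_j=\eta|G_j|^{-1/(p-1)},$$

where $\eta>0$ is so small that $U_0\le|D|$. Let $\pi\in\Pi$ be at least $1$ on $D$, and put

$$t_j=\sup\{t\in[0,1]:|\{\pi\ge t\}|\ge U_j\}.$$

Then $1=t_0\ge t_1\ge\cdots$, and $t_j=0$ for large $j$. Also $|\{\pi\ge t_j\}|\ge U_j$, and the disjoint sets $S_j=\{t_{j+1}<\pi<t_j\}$ satisfy $|S_j|\le U_{j+1}$.

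Apply (A.7) to $G_j$ and $\min(\pi,t_j)-\min(\pi,t_{j+1})$, whose gradient is $1_{S_j}\nabla\pi$ a.e. This gives

$$\int_{S_j}\max_{g\in G_j}g\cdot\nabla\pi\ge A_p\eta^{1-1/p}(t_j-t_{j+1}).$$

On $S_j$ we have $\pi\le1$, so $H(\nabla\pi,\pi)\ge\max_{g\in G_j}g\cdot\nabla\pi-2^{-j}$. Since $H\ge0$, summing over $j$ gives

$$\mathcal E_1(\pi)\ge A_p\eta^{1-1/p}-\eta\sum_{j\ge0}2^{-j}|G_{j+1}|^{-1/(p-1)}.$$

The series converges by (5.1). For small $\eta$ the right side is positive, and it does not depend on $\pi$. ∎

PROOF OF LEMMA 5.2. Define $0=t_0<t_1<\cdots<t_n=\infty$ by

$$e^{-t_j/(p+1)}=1-d_1-\cdots-d_j.$$

Let $l_i(t)$ be the length of $[t_{i-1},t_i)\cap[0,t]$, and put

$$\Omega(t)=\sum_il_i(t)B_i,\qquad u(x)=\min\{t\ge0:-x\in\Omega(t)\},\qquad \pi=e^{-u}.$$

By (2.4), $\Omega(t+s)\supset\Omega(t)+s\overline D_{s_0}$. So $u$ is Lipschitz, and $\pi\ge e^{-1}>1/3$ on $D_{s_0}$. Both $\pi$ and $\nabla\pi$ decay exponentially. Since $H$ is Lipschitz, multiplication by cutoff functions shows that $\kappa(s_0,1)\le3\,\mathcal E_1(\pi)$.

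Suppose that $t_{j-1}\le u(x)<t_j$. For $b\in B_j$ and small $s>0$, we have $u(x-sb)\le u(x)+s$. So $b\cdot\nabla\pi\le\pi$ at almost every such $x$. Every exchange satisfies $m(\psi)\in\max\{\ell(\psi),\varepsilon_j\}B_j$. It follows that $H(\nabla\pi,\pi)\le\varepsilon_j\pi$ at these points.

Finally,

$$l_i(t)\le e^{t/(p+1)}\int_{t_{i-1}}^{t_i}e^{-s/(p+1)}ds=(p+1)e^{t/(p+1)}d_i.$$

Hence $\Omega(\min(t,t_j))\subset(p+1)e^{t/(p+1)}W_j$, and

$$\int_{\{u<t_j\}}\pi\le\int_0^\infty e^{-t}|\Omega(\min(t,t_j))|\,dt\le(p+1)^{p+1}|W_j|.$$

Multiplying by $\varepsilon_j$ and summing proves (5.2). ∎

PROOF OF LEMMA 6.1. Let $U_0,\ldots,U_d\subset D_R$ be open balls about the given points, on which $f$ is Hölder continuous. Take them so small that any vectors $y_i\in U_i-U_0$, $1\le i\le d$, span a parallelepiped whose $d$-dimensional volume has a fixed positive lower bound. We claim that for each of these balls $U$ and for small $t$,

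$$|U\cap K\cap\{f\le k+t\}|\gtrsim t^{1/\beta},\qquad |(U\setminus K)\cap\{f\ge k-t\}|\gtrsim t^{1/\beta}. \tag{A.8}$$

If $f\le k$ throughout $U$, the first bound holds because $|U\cap K|>0$. Otherwise $f>k+t_0$ on some ball $U'\subset U$, where $t_0>0$. Choose $E\subset U\setminus K$ of positive measure and a vector $v$ with $E+v\subset U'$.

For $y\in E$ and $t<t_0$, the function $f$ passes from a value at most $k$ to a value above $k+t$ along the segment from $y$ to $y+v$. By Hölder continuity, $k<f<k+t$ on an interval of that segment of length $\gtrsim t^{1/\beta}$. Such an interval lies in $U\cap K$. Fubini's theorem on lines parallel to $v$ gives the first bound in (A.8). The second is proved in the same way, with the inequalities reversed.

By (A.8), for each $i\ge1$ we can move a volume $n\asymp t^{1/\beta}$ from $U_i\cap K$ to $U_0\setminus K$ with loss at most $2nt$. The displacement is $ny_i$ for some $y_i\in U_i-U_0$. Thus for small $\varepsilon$, the set $G(\varepsilon)$ contains such points $ny_1,\ldots,ny_d$ with $n\asymp\varepsilon^{1/(1+\beta)}$.

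By (2.4), it also contains $0$ and $p-d$ mutually orthogonal vectors of length $s_0\varepsilon$ which are orthogonal to all the $y_i$. The simplex with these vertices has volume $\gtrsim n^d\varepsilon^{p-d}\asymp\varepsilon^{\,p-d\beta/(1+\beta)}$. For $\varepsilon$ bounded away from zero, the assertion follows from (2.4). ∎
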